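# Indexability without Granularity: Contiguous Search from the Higher End

Claude

*Autonomous unpublished manuscript*

## Abstract

An unexplored interval of a correlated payoff landscape has two ends. I ask which end a forward-looking searcher should work from, and whether the freedom to choose destroys indexability. Suppose the landscape is a random walk with steps ±1 and only neighbors of known alternatives can be tried. Under R&D payoffs (a constant cost and an increasing prize) and under career payoffs (an increasing concave flow utility), working from the higher end is optimal, whatever the discount factor, the drift and the other regions. An index policy is therefore optimal although no local protocol is imposed. The conclusion can fail if the searcher can reach two positions, or if the walk has longer jumps. For R&D on a Brownian landscape searched at constant speed, the same rule is optimal when each research round ends after a fixed change in profitability. Its value approaches that of the best contiguous search as the rounds shrink. In the career model of Gori and Khounsari with an outside option, the largest mobility radius that guarantees indexability is three.

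## 1 Introduction

Can a searcher have a real choice about how to explore a region and still rank regions by an index? Gori and Khounsari [2026] prove that search on a landscape with stationary independent increments is indexable under a *granularity constraint*: the decision maker (DM) picks a region, and a fixed protocol picks the point. Their counterexamples show what can go wrong when she picks the point herself. Their career model escapes these difficulties because every gap in it contains a single job.

This paper studies the smallest real choice that a long gap can offer. The DM can try only alternatives adjacent to those she knows, so she can enter a gap from the left or from the right. A worker with experience in two occupations can move from either one toward the other. A firm with two technologies can modify either one in the direction of the other.

The choice involves a trade-off. A step from the higher end may set a record, but on average it moves downhill and leaves a worse gap behind. A step from the lower end moves uphill on average, and it reveals exactly as much about the slope that remains. Since the two ends lie on one path, news at either end changes the prospects of the other. One might expect the better end to depend on the outside option, as the best interior point does in the examples of Gori and Khounsari.

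It does not. Theorem 1 shows that on a walk with steps ±1, under R&D or concave career payoffs, the higher end is optimal against every outside option and in gaps of every length. A single local rule is thus optimal among all flexible rules, and an index policy solves the whole problem. The proof compares gaps after weighting each by the number of paths that cross it. In those units, a gap that is not worth exploring becomes no better when its endpoints are brought closer together. This rules out using the lower end as a test of whether to continue.

Neither restriction on the environment can simply be dropped. If the DM can reach two positions, both the best point in a gap and the ranking of two gaps can depend on the outside option. If the walk has longer jumps, so can the better end.

I then turn to the two applications of Gori and Khounsari. Theorem 2 extends the result to Brownian R&D conducted in rounds, and shows that the resulting index policies approach the value of unrestricted contiguous search at constant speed. Proposition 2 shows that their career model remains indexable at mobility radius three, and can fail to be at every larger radius.

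I do not treat target-seeking payoffs, a choice of search speed, or career payoffs on a Brownian landscape.

### 1.1 Literature review

Search on a Brownian landscape goes back to Jovanovic and Rob [1990] and Callander [2011]. Garfagnini and Strulovici [2016] study agents who live for two periods. Urgun and Yariv [2025] and Wong [2025] solve contiguous search problems with a long-lived agent, who chooses how fast to move along a path and when to stop. I hold speed fixed and solve for where to search. Malladi, Martínez-Marquina and Morozov [2026] give a partial characterization of directed search on a random walk. The closest paper is Gori and Khounsari [2026], from which I take the regions, the payoffs and the reach constraint.

A bandit whose arms have internal actions is a superprocess. Whittle [1980] showed that an index policy remains optimal if each arm has a rule that is optimal against every retirement reward; see also Glazebrook [1982]. This condition fails even in simple search problems [Doval, 2018], and recent work develops approximate substitutes for it [Scully and Doval, 2024, Chawla et al., 2024]. My contribution is to prove that it holds exactly for a gap with two ends. The passage from one region to many is Whittle's argument, written with the capped values of Kleinberg, Waggoner and Weyl [2016]; see also Brown and Smith [2013].

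Following the leader is a familiar policy for independent diffusions [Karatzas, 1984, Mandelbaum, 1987]. Those results do not apply here, because the two ends of a gap are dependent. Zhang [2026] obtains indices for correlated search on a tree, where each node has only one route to it. Interchanging two actions, as I do in one step of the proof, is a standard device that Feldman [1962] used for a different pair of dependent arms.

## 2 The Model of Contiguous Search

### 2.1 Search Environment

The landscape $(\Psi_x)_{x\in\mathbb N_0}$ is a random walk whose increments equal $+1$ with probability $p\in(0,1)$ and $-1$ otherwise. The DM initially knows its values on an arbitrary finite set that contains $0$.

In each period she selects a known alternative, an outside option with a constant payoff, or an unknown alternative within distance $k$ of a known one. An unknown alternative becomes known when selected. I call $k$ the *reach*. In this section $k=1$.

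The unknown alternatives form finitely many *regions*. One is the frontier, which lies beyond the last known point. The others are gaps. A gap has state $z=(a,b,n)$, where $n$ is its length and $a\le b$ are its endpoint values. Conditional on what is known, distinct regions are independent. All paths across a gap are equally likely, so its orientation is irrelevant. A gap of length one is empty.

### 2.2 Flow Payoffs

An alternative of value $y$ pays $v(y)$ if it was already known and $f(y)$ in the period in which it is first tried. The DM discounts by $\delta\in(0,1)$. Values are multiplied by $1-\delta$, so they are measured in flow units.

**Assumption 1.** *The function $v$ is nondecreasing, $|v|$ grows at most polynomially, and for some $c\ge0$ one of the following holds.*

- **(R)** *$f\equiv-c$ and $v\ge -c$.*
- **(C)** *$f=v-c$ and $v$ is concave.*

Case (R) describes R&D. Its inequality holds if the firm can stay out of the market, as when $v(y)=y^+$. Case (C) includes the career payoff $f(y)=v(y)=y$. In both cases $f\le v$.

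The *fallback* $\rho$ is the best payoff available from the outside option and the known alternatives.

### 2.3 Indexability and Optimal Search

Let $\rho_z$ equal $v(b)$ for a gap, and $v$ of the last known value for the frontier. For $\rho\ge\rho_z$, let $V(z,\rho)$ be the value of having only region $z$ and fallback $\rho$. Selecting the fallback leaves the state unchanged, so
$$V(z,\rho)=\max\Big\{\rho,\ \max_e Q^e(z,\rho)\Big\},\qquad Q^e(z,\rho)=\mathbb E\big[(1-\delta)f(Y)+\delta V(z',\rho\vee v(Y))\big].$$
Here $e$ is an end of the region, $Y$ is the value next to it, and $z'$ is the region that remains. Write $Q^+$ for the higher end of a gap and $Q^-$ for the lower end. The *index* of a region is
$$I(z)=\min\{\rho\ge\rho_z:V(z,\rho)=\rho\}.$$
Appendix A.4 shows that it is finite.

**Theorem 1.** *Suppose that $k=1$ and Assumption 1 holds.*

*(i) For every nonempty gap $z$ and every $\rho\ge\rho_z$, $Q^+(z,\rho)\ge Q^-(z,\rho)$.*

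*(ii) The following policy is optimal from every state. If no index exceeds the fallback, take the fallback forever. Otherwise explore a region with the highest index and, if it is a gap, try the alternative next to its higher end. Ties may be broken arbitrarily.*

Within a gap, the DM stays at one end until its value falls below that of the other end, and then changes sides. This rule does not depend on $p$, $\delta$, $c$ or $v$. Those primitives determine only which region she works on and when she stops. Each index comes from an optimal stopping problem, since no other control remains.

Gori and Khounsari show that the index of a Brownian gap under a fixed symmetric protocol rises with its endpoints, its length and its steepness. Counterparts of these properties hold here, where the protocol is chosen optimally.

**Proposition 1.** *Under the hypotheses of Theorem 1, the following hold for gap states that the walk can produce.*

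*(i) If $a\ge a'$, $b\ge b'$ and $n-n'$ is nonnegative and even, then $I(a,b,n)\ge I(a',b',n')$.*

*(ii) $I(a-1,b+1,n)\ge I(a,b,n)$.*

## 3 Longer Reach, Longer Jumps and the Failure of Indexability

An index policy assigns each region a priority and a point to try, using only that region's state. The two examples below admit no optimal policy of this kind. In both, the frontier is so low that it is never used.¹

*Surplus* means the unnormalized discounted payoff in excess of taking the fallback forever. When $\delta=1/2$ and $f=v$, finding $y$ contributes $(v(y)-\rho)+(v(y)-\rho)^+$, plus half of the surplus that remains.

¹ If the frontier value is $y$, the $j$th period spent beyond it pays at most $y+kj$. For very negative $y$, the loss in the first such period exceeds all later discounted gains.

### 3.1 Example 1: Reach Two or More

Let $k\ge2$, $f(y)=v(y)=y$ and $\delta=1/2$. Gap A has state $(0,0,4)$ and gap B has state $(0,0,2)$. For $\rho\in[0,1/3]$, the surplus of B is $S=(1-3\rho)/2$.

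Suppose first that only A is available. A side point contributes $S$ and leaves a gap of length three, to which Theorem 1 applies. The point next to the higher end of that gap contributes $0$ after a rise and $-4\rho/3$ after a fall, and nothing worth trying remains afterward. The surplus from a side point is therefore $S$.

The midpoint equals $2$, $0$ or $-2$ with probabilities $1/6$, $2/3$ and $1/6$. The outcome $0$ leaves two copies of B, which together are worth $5S/4$. The surplus from the midpoint is therefore $(2-7\rho)/6+5S/12$.

At $\rho=0$ the midpoint is better, since $13/24>1/2$. At $\rho=1/4$ a side point is better, since $1/8>3/32$.

Now suppose that both gaps are available and $\rho=0$. Starting with B, with a side point of A, or with the midpoint of A yields, respectively,
$$\tfrac12+\tfrac14\cdot\tfrac{13}{24}=\tfrac{61}{96},\qquad \tfrac12+\tfrac14\cdot\tfrac12=\tfrac{60}{96},\qquad \tfrac13+\tfrac13\cdot\tfrac{21}{32}+\tfrac1{12}\cdot\tfrac12=\tfrac{57}{96},$$
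where $21/32$ is the surplus of three copies of B. So B comes strictly first. By continuity, the same is true for $\delta$ slightly above $1/2$.

Fix such a $\delta$ and raise the fallback to $\delta/(2-\delta)$. The surplus of B is now zero. That of A is positive, because continuing after a rise at a side point has become strictly profitable. Starting with B yields at most $\delta$ times the surplus of A, so A comes strictly first.

### 3.2 Example 2: Reach One with Longer Jumps

Let the increments be $+1$ or $-2$, and let $k=1$ and $\delta=1/2$. Take $f=v$, where $v$ has slope $1$ below $1$, slope $9/10$ above $1$, and $v(0)=0$. In a gap of length three with both endpoints at $0$, the interior values are $(1,2)$, $(1,-1)$ or $(-2,-1)$, with equal probability.

For $\rho\in[0,1/4]$, a second trial is never strictly profitable. The left end has surplus $2/3-5\rho/3$ and the right end has surplus $3/5-4\rho/3$. The left end is strictly better at $\rho=0$, and the right end is strictly better at $\rho=1/4$.

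## 4 R&D on a Brownian Landscape

Let $\Psi$ be a Brownian motion on $\mathbb R_+$ with drift $\mu$ and volatility $\sigma>0$. The firm knows it at finitely many points, including $0$. It uncovers the path at unit speed, pays a flow cost $c\ge0$ while doing so, and discounts at rate $r>0$. If it stops at time $\tau$ with best value $M_\tau$ and outside option $\rho_0$, its normalized payoff is
$$-c\,(1-e^{-r\tau})+e^{-r\tau}\big(\rho_0\vee v(M_\tau)\big).$$
The function $v\ge-c$ is continuous and nondecreasing, and grows at most polynomially.

A *contiguous policy* specifies a stopping time and the distance advanced from each end by each time $t$. These distances are continuous and nondecreasing, and they sum to $t$. The two ends of a gap do not cross. All decisions depend only on the part of the path already uncovered. Let $V^*$ be the supremum of expected payoffs over these policies.

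### 4.1 Research Rounds

Fix $h>0$ and suppose that the values at all ends lie in $h\mathbb Z$. A *round* advances one end until its value has changed by $h$ or the gap has closed. In the *round model*, the firm chooses an end or stops only between rounds, and it can market only the initial products and those that complete a round. Define $V$, $Q^\pm$ and $I$ as before, with rounds in place of periods.

### 4.2 The Optimal Direction of Research

**Theorem 2.** *Under the assumptions of this section:*

*(i) In the round model, $Q^+\ge Q^-$ for every gap and every fallback $\rho\ge\rho_z$, and the index policy of Theorem 1 is optimal.*

*(ii) Let the initial values be arbitrary. Consider the policy that first advances each end until its value lies in $h\mathbb Z$ or its gap closes, and then follows the index policy. Its expected payoff converges to $V^*$ as $h\to0$.*

A firm that connects two technologies by incremental development should thus always modify the one that is currently more profitable. It changes its base technology only after bad news has erased that advantage.

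## 5 Career Mobility with a Wider Radius

In the career model of Gori and Khounsari, $p=1/2$, $f(y)=v(y)=y$, and the worker initially knows only the job at the origin. They solve the case $k=2$. I allow any reach, and add an outside option $\rho_0$. Example 1 does not settle the case $k=3$, because a worker who starts from a single job never creates a gap longer than $k$.

**Proposition 2.** *Consider this career model.*

*(i) Let $k=3$. For every $\delta$ and $\rho_0$, and from every feasible history, it is optimal to follow the Gittins index policy for the following protocol: expand the frontier by three positions, and in a gap try the job next to the higher end.*

*(ii) Let $k\ge4$ and $\delta=1/2$. There is a feasible history at which the worker strictly prefers the midpoint of a gap when $\rho_0=0$, and a side point of the same gap when $\rho_0=1/4$.*

Reach three gives the worker a choice of job within a gap, but every such job is adjacent to an end. Reach four is the first that offers her a job adjacent to neither.

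## Appendix A Indexability

### A.1 Weighted Surpluses

Let $N_n(D)=\binom{n}{(n+D)/2}$ count the paths of length $n$ with displacement $D$. It is zero if there is no such path. It is even in $D$, and
$$N_n(D+2)\le N_n(D)\qquad\text{for }D\ge-1.\tag{1}$$

Fix $\rho$. For $a\le b$ and $D=b-a$, define
$$W_n(a,b)=N_n(D)\big[V\big((a,b,n),\rho\vee v(b)\big)-\rho\big].$$
For $n\ge2$, define $H_n$ and $L_n$ in the same way, with $Q^+$ and $Q^-$ in place of $V$. All three are zero when $N_n(D)=0$. Extend them symmetrically to $a>b$.

Suppose that $\rho\ge v(b)$, and put $g=(1-\delta)(f-\rho)$. Then $W_1(a,b)=0$. For $n\ge2$ we have $W_n=\max\{0,H_n,L_n\}$, and
$$H_n(a,b)=\sum_{\varepsilon=\pm1}\big[N_{n-1}(D+\varepsilon)\,g(b+\varepsilon)+\delta W_{n-1}(a,b+\varepsilon)\big],\tag{2}$$
$$L_n(a,b)=\sum_{\varepsilon=\pm1}\big[N_{n-1}(D-\varepsilon)\,g(a+\varepsilon)+\delta W_{n-1}(a+\varepsilon,b)\big].\tag{3}$$

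Let $\mathrm P(n)$ be the statement that Theorem 1(i) holds for all gaps of length at most $n$.

The payoff of a fixed policy is convex and nondecreasing in $\rho$, with slope at most one. The same is therefore true of $V$. In particular, $V(z,\rho)=\rho$ implies $V(z,\rho')=\rho'$ for all $\rho'\ge\rho$.

### A.2 Three Lemmas

**Lemma 1.** *Assume $\mathrm P(n)$. Let $z=(a,b,n)$ and $z'=(a',b',n')$ satisfy the conditions of Proposition 1(i). Then $V(z',\rho)\le V(z,\rho)$ for $\rho\ge v(b)$.*

*Proof.* Explore both gaps from the higher end. In $z$, the next value is $b+1$ with probability $\frac12(1-D/n)$, and $b-1$ otherwise.

If $b-b'\ge2$, the new value in $z$ is at least the new value in $z'$ under any coupling. If $b-b'\in\{0,1\}$, note that $a-a'$ is nonnegative and has the same parity as $b-b'$. Hence $D\le D'$, and an upward step is at least as likely in $z$. The steps can again be coupled so that the new values are ordered.

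In both cases the remaining gaps satisfy the same conditions. By $\mathrm P(n)$, exploring from the higher end is optimal in $z'$. Copying its optimal stopping rule in $z$ gives weakly higher flows and a weakly higher final fallback. □

The next lemma is the main step.

**Lemma 2.** *Assume $\mathrm P(m)$, where $m\ge2$. Let $a\le b$ and $\rho\ge v(b+1)$. Under (R),*
$$H_m(a,b)\le H_m(a-1,b+1).\tag{4}$$
*Under (C), the same inequality holds whenever $H_m(a-1,b+1)\le0$.*

*Proof under (R).* Here $g$ is a constant $-\kappa\le0$. Use induction on $m$. By $\mathrm P(m)$, (3) and (2),
$$H_m(a-1,b+1)\ge L_m(a-1,b+1)=-\kappa N_m(D+2)+\delta\big[W_{m-1}(a,b+1)+W_{m-1}(a-2,b+1)\big],$$
$$H_m(a,b)=-\kappa N_m(D)+\delta\big[W_{m-1}(a,b+1)+W_{m-1}(a,b-1)\big].$$
The first terms on the right are ordered by (1). It remains to note that
$$W_{m-1}(a-2,b+1)\ge W_{m-1}(a-1,b)\ge W_{m-1}(a,b-1).$$
If $m=2$, all three terms are zero. Otherwise $W_{m-1}=\max\{0,H_{m-1}\}$ at these pairs, and both inequalities follow from the induction hypothesis. When $a=b$, the second is an equality by symmetry.

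*Proof under (C).* Call $(a,b,m)$ the *flat* gap and $z^*=(a-1,b+1,m)$ the *steep* gap. If the flat gap has no path, both sides of (4) vanish. If only the steep gap has no path, the flat gap is monotone, so $H_m(a,b)\le0$ and (4) holds. Otherwise the hypothesis and $\mathrm P(m)$ give $V(z^*,\rho)=\rho$.

*Step 1: the flat gap is explored from one side only.* Let $X_0=b,X_1,X_2,\dots$ be the values of the flat gap, read from the end with value $b$. Let $\theta$ be the first time at which $X_t=a-1$. Before $\theta$, this end is weakly higher. Take one step, and then follow the higher end until the first time $\tau\ge1$ at which stopping is optimal. This policy attains $H_m(a,b)$. I claim that $\tau\le\theta$.

At time $\theta$ the state is $(a-1,a,m-\theta)$, with some fallback $\rho'\ge\rho$. Recall that $V(z^*,\rho')=\rho'$.

- If $\theta$ is even, Lemma 1 compares this state with $z^*$ and shows that stopping is optimal.
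- If $\theta$ is odd and the gap is not empty, one more step finds $a\pm1\le b+1$. It pays at most $\rho'$ and leaves the fallback unchanged. It leads to $(a-1,a\pm1,m-\theta-1)$, where stopping is optimal by Lemma 1. So stopping is already optimal at $\theta$.

*Step 2: imitation in the steep gap.* Explore the steep gap from its higher end, write its values as $X_t+1$, and use the same stopping rule $\tau$. Consider a sequence of $t\le\tau$ steps with $X_t=x$. It has $N_{m-t}(x-a)$ completions in the flat gap and $N_{m-t}(x-a+2)$ in the steep gap. Step 1 gives $x-a\ge-1$, so by (1) the second number is no larger than the first. In particular, $\tau$ is defined along every path of the steep gap.

Let $\Gamma$ be an independent time with $\mathbb P(\Gamma=t)=(1-\delta)\delta^{t-1}$ for $t\ge1$. Put $\zeta=\Gamma\wedge\tau$, $M_t=\max_{s\le t}X_s$ and $w=\rho\vee v$. In the flat gap, the normalized payoff minus $\rho$ is the expectation of
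$$\big[w(M_\zeta)-\rho\big]-\mathbf 1\{\Gamma\le\tau\}\big[w(M_\zeta)-f(X_\zeta)\big].\tag{5}$$
In the steep gap, $M_\zeta$ and $X_\zeta$ are both raised by one. Condition on $\Gamma$, and sum each term of (5) over all paths across the gap.

*Step 3: the second term.* The bracket is nonnegative in both gaps. Since $v$ is concave and $X_\zeta\le M_\zeta$,
$$w(M_\zeta+1)-w(M_\zeta)\le v(M_\zeta+1)-v(M_\zeta)\le f(X_\zeta+1)-f(X_\zeta).$$
The bracket is therefore weakly smaller in the steep gap. By Step 2, it is also counted weakly fewer times there.

*Step 4: the first term.* Since $w(b+1)=\rho$, the first term in either gap is the sum over $y\ge b+2$ of $w(y)-w(y-1)$ times the indicator that level $y$ has been found by time $\zeta$. It suffices to show that weakly more paths have this property in the steep gap.

By the reflection principle, exactly $N_m(2y-a-b)$ paths reach $y$ in each gap. Now count those that reach $y$ only after $\zeta$. In the flat gap, each stopped sequence with $M_\zeta<y$ contributes $N_{m-\zeta}(2y-a-X_\zeta)$ of them. In the steep gap, each stopped sequence with $M_\zeta+1<y$ contributes
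$$N_{m-\zeta}\big(2y-(a-1)-(X_\zeta+1)\big)=N_{m-\zeta}(2y-a-X_\zeta).$$
The second family of sequences is contained in the first. Weakly fewer paths are therefore missed in the steep gap, as required.

Steps 3 and 4 show that imitation yields a weighted surplus of at least $H_m(a,b)$. This proves (4). □

**Lemma 3.** *Let $s\ge0$. Suppose that $x_1+x_4+s\ge x_2+x_3$, that $x_1\ge x_3$, and that $x_3\le0$ implies $x_4\le x_3$. Then $x_1^++x_4^++s\ge x_2^++x_3^+$.*

*Proof.* If $x_2>0$ and $x_3>0$, use the first hypothesis. If $x_3>0\ge x_2$, use the second. If $x_3\le0$, the first and third give $x_2\le x_1+s$. □

### A.3 Proof of Theorem 1(i) and Proposition 1

$\mathrm P(2)$ holds because both ends lead to the same point. Let $n\ge3$ and assume $\mathrm P(n-1)$. The case $a=b$ follows from symmetry, so let $a<b$ and $\rho\ge v(b)$.

Let $s$ be the difference between the flow terms of (2) and (3):
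$$\frac{s}{1-\delta}=N_{n-1}(D+1)\big[f(b+1)-f(a-1)\big]+N_{n-1}(D-1)\big[f(b-1)-f(a+1)\big].$$
Then $s\ge0$. This is immediate under (R), and also when $D\ge2$. Under (C) with $D=1$, write $n-1=2j$. Then $N_{2j}(2)/N_{2j}(0)=j/(j+1)\ge1/2$, while monotonicity and concavity give $f(a+2)-f(a-1)\ge2[f(a+1)-f(a)]$.

Define
$$x_1=H_{n-1}(a,b+1),\quad x_2=H_{n-1}(a+1,b),\quad x_3=H_{n-1}(a-1,b),\quad x_4=H_{n-1}(a,b-1).$$

Compare three plans, each of which takes two steps and then continues optimally. The first takes the higher end twice. The second takes the end with value $b$ and then the opposite end. The third takes those same two steps in reverse order.

By $\mathrm P(n-1)$, the first plan is at least as good as the second. The second and third observe the same two points, and differ only in the order of the two flows. Their weighted payoffs therefore differ by $(1-\delta)s$, in favor of the second. Since $a+1\le b$, the third plan takes its second step at a weakly higher end. Comparing the first plan with the third gives
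$$s+\delta(x_1+x_4-x_2-x_3)\ge(1-\delta)s,$$
that is, $x_1+x_4+s\ge x_2+x_3$.

Next, the gap behind $x_1$ is the gap behind $x_3$ shifted up by one. It has the same number of paths and a weakly higher fallback, so $x_1\ge x_3$. Finally, Lemma 2, applied to the pair $(a,b-1)$, shows that $x_3\le0$ implies $x_4\le x_3$.

By $\mathrm P(n-1)$, $W_{n-1}(a+1,b)=x_2^+$ and $W_{n-1}(a-1,b)=x_3^+$. Also $W_{n-1}(a,b+1)\ge x_1^+$ and $W_{n-1}(a,b-1)\ge x_4^+$. Equations (2) and (3) and Lemma 3 now give
$$H_n(a,b)-L_n(a,b)\ge s+\delta\big(x_1^++x_4^+-x_2^+-x_3^+\big)\ge(1-\delta)s\ge0.$$
This proves $\mathrm P(n)$.

Proposition 1(i) follows from Lemma 1 at $\rho=I(a,b,n)$. Proposition 1(ii) follows from Lemma 2 at $\rho=I(a-1,b+1,n)$. □

### A.4 Proof of Theorem 1(ii)

As $\rho\to\infty$, the expected discounted gain from future records tends to zero, while the opportunity cost of one step diverges. Hence $I(z)<\infty$.

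The function $\rho\mapsto V(z,\rho\vee\rho_z)$ is convex, has slope zero below $\rho_z$, and equals $\rho$ above $I(z)$. Its right derivative is therefore the distribution function of a random variable $Z(z)\in[\rho_z,I(z)]$, and
$$V(z,\rho)=\mathbb E[\rho\vee Z(z)]\qquad\text{for }\rho\ge\rho_z.$$

At a state with regions $z_1,\dots,z_J$ and fallback $\rho$, take independent copies $Z_i$ of $Z(z_i)$ and set
$$\Phi=\mathbb E[\rho\vee Z_1\vee\dots\vee Z_J].$$
With $R_i=\rho\vee\max_{j\ne i}Z_j$, we have $\Phi=\mathbb E\,V(z_i,R_i)$ for every $i$. A step at end $e$ of region $i$ leaves the other regions unchanged. Its normalized flow payoff plus the discounted expected next value of $\Phi$ is thus
$$\mathbb E\,Q^e(z_i,R_i)\le\Phi.\tag{6}$$
Selecting a known alternative or the outside option gives at most $(1-\delta)\rho+\delta\Phi\le\Phi$.

Suppose that region $i$ has the highest index and $I(z_i)>\rho$. Then $\rho\le R_i\le I(z_i)$. On this range, exploring is optimal in the single-region problem, including at $I(z_i)$ by continuity. By part (i), the higher end is optimal throughout the range. So (6) is an equality for the action of the index policy. If instead no index exceeds $\rho$, then $\Phi=\rho$, and the fallback gives equality.

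After $t$ periods, every known value is within $t$ of an initially known value. Hence $|\Phi|$ is bounded by a polynomial in $t$. Iterating shows that every policy earns at most $\Phi$ and that the index policy earns $\Phi$. □

## Appendix B Brownian R&D

### B.1 Proof of Theorem 2(i)

Rescale so that $h=1$. Replace $N_n(D)$ by the density $p_n(D)$ of $\mathcal N(0,\sigma^2n)$. Consider a driftless Brownian motion with volatility $\sigma$, started at $0$ and killed on leaving $(-1,1)$. Let $q_t(x)$ be its density at time $t$, and let $\eta(t)$ be the density of exit at time $t$ through a given side.

Before time $n$, a bridge is absolutely continuous with respect to this motion without killing. Hence a round ends at time $t<n$, with a given sign, with density $\eta(t)p_{n-t}(D')/p_n(D)$, where $D'$ is the resulting difference between the endpoints. The gap closes with probability $q_n(0)/p_n(0)$ if $D=0$, and with probability zero otherwise.

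Define an operator on functions of length by
$$(K\varphi)(n)=\int_0^n e^{-rt}\eta(t)\varphi(n-t)\,dt.$$
Let $W^j$, $H^j$ and $L^j$ be the weighted surpluses when at most $j$ rounds remain. I suppress their length argument. For $a\le b$ and $\rho\ge v(b)$,
$$H^j(a,b)=-C(D)+K\big[W^{j-1}(a,b+1)+W^{j-1}(a,b-1)\big],$$
$$L^j(a,b)=-C(D)+K\big[W^{j-1}(a+1,b)+W^{j-1}(a-1,b)\big],$$
where
$$C(D)=(\rho+c)\int_0^n re^{-rt}\int_{-1}^1q_t(x)\,p_{n-t}(D+x)\,dx\,dt.$$
The cost is the same at both ends because $q_t$ is even. Moreover $C(D+2)\le C(D)$, because $|D+x|\le D+2+x$ for $D\ge0$ and $|x|<1$.

I show by induction on $j$ that $H^j\ge L^j$, and that (4) holds for $H^j$, at every length and fallback. We have $H^1\ge L^1$, since $W^0\ge0$ and $W^0(a\pm1,b)=0$ when $a<b$. Given $H^j\ge L^j$ and the claims for $j-1$, the proof of Lemma 2 under (R) gives (4) for $H^j$. One replaces $\kappa N_m$ by $C$, and $\delta$ by the positive operator $K$.

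For the remaining step, let $a<b$. At every length,
$$L^j(a,b+1)+L^j(a,b-1)=H^j(a+1,b)+H^j(a-1,b).\tag{7}$$
To check this, add $(\rho+c)[p_n(D+1)+p_n(D-1)]$ to both sides. Each side then becomes
$$K\Big[\sum_{\varepsilon,\varepsilon'=\pm1}U(a+\varepsilon,b+\varepsilon')\Big]+\mathbf 1\{D=1\}(\rho+c)e^{-rn}q_n(0).$$
Here $U$ is the weighted value, measured from $-c$, with $j-1$ rounds left. On both sides its fallback is $\rho\vee v(b+1)$ when $\varepsilon'=1$, and $\rho$ otherwise.

Define $x_1,\dots,x_4$ from $H^j$ as in Appendix A.3. Equation (7) and $H^j\ge L^j$ give $x_1+x_4\ge x_2+x_3$. Translation gives $x_1\ge x_3$, and (4) gives $x_3\ge x_4$. Lemma 3 with $s=0$ yields
$$W^j(a,b+1)+W^j(a,b-1)\ge W^j(a+1,b)+W^j(a-1,b)$$
at every length. Applying $K$ gives $H^{j+1}\ge L^{j+1}$.

By continuity of the path, a gap admits only finitely many rounds. Payoffs are bounded below by $-c$, so Fatou's lemma shows that the values with $j$ rounds increase to the unrestricted values. Hence $Q^+\ge Q^-$.

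The argument of Appendix A.4 now applies, with the random discount factor of a round in place of $\delta$. It also covers policies that use the path observed within earlier rounds, since the law of the unexplored regions depends only on their states.

It remains to check the terminal term. If the firm never stops, the elapsed time $T_j$ after $j$ rounds diverges. Let $\bar x$ be the initial frontier, and put
$$\Xi(t)=\sup_{u\ge t}e^{-ru}\Big(c+\rho_0\vee v\big(\max_{[0,\bar x+u]}\Psi\big)\Big).$$
Then $0\le e^{-rT_j}(\Phi+c)\le J\,\mathbb E[\Xi(T_j)\mid\text{history}]$, where $J$ is the initial number of regions. Polynomial growth makes $\Xi(0)$ integrable and gives $\Xi(t)\to0$. The terminal term therefore vanishes. □

### B.2 Proof of Theorem 2(ii)

The stated policy is contiguous, so it earns at most $V^*$. Fix any contiguous policy $\pi$, with stopping time $\tau$. I imitate it using rounds.

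After the preliminary advances, simulate $\pi$ on the part of the path already uncovered. Whenever the simulation reaches an end of the uncovered set, perform one round at that end. Stop when the simulation stops. This uses only uncovered information, and it leads $\pi$ by at most one round or preliminary advance at each end.

Suppose $\tau<\infty$. Let $\omega_h$ be the length of the longest subinterval of $[0,\bar x+\tau+1]$ on which $\Psi$ varies by at most $2h$. Brownian paths are continuous and constant on no interval, so $\omega_h\to0$ almost surely. For small $h$, the imitation stops by time $\tau+2J\omega_h$. Its best marketable value is at least $M_\tau-h$.

Since $v$ is continuous, the lower limit of the imitation's payoff is at least the payoff of $\pi$. This is also true when $\tau=\infty$, since $\pi$ then earns $-c$. Fatou's lemma transfers the inequality to expectations. By part (i), the index policy does at least as well as the imitation after the preliminary advances. Taking the supremum over $\pi$ completes the proof. □

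## Appendix C Career Mobility

*Proof of Proposition 2.* For part (ii), let the worker find $\Psi_4=0$ and then $\Psi_8=-4$, $\Psi_{12}=-8$, and so on, until the frontier is irrelevant. The only uncertain gap is gap A of Example 1.

For part (i), every gap has length at most three. I improve an arbitrary policy $\pi$ in two steps.

*Step 1: frontier moves.* Run $\pi$ on a simulated landscape that agrees with the real one up to the current frontier. When $\pi$ expands by $j$ positions, expand by three. The observed sum reveals how many of the three increments are positive. Draw $j$ of them at random without replacement, report their sum to $\pi$, and discard the rest. Retained and discarded increments are independent fair signs. Each real frontier value thus differs from its simulated counterpart by a sum of discarded increments, which has mean zero.

Treat the resulting gaps as follows. If $j=3$, copy $\pi$. If $j=2$ and the reported sum is $\pm2$, the simulated midpoint lies below one of its endpoints. Select the real counterpart of that endpoint instead.

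If $j=2$ and the reported sum is zero, let $e$ be the discarded increment, and measure values from the left endpoint. When $\pi$ first tries the midpoint, try the job next to the higher end of the real gap. Whatever the value of $e$, this job pays $e^++1$ with probability $1/3$, which I call a success, and $e^+-1$ otherwise. Its mean is $1/6$, against $0$ for the simulated job.

Report $+1$ after a success. After a failure, report $+1$ with probability $1/4$ and $-1$ otherwise. The report is a fair sign independent of $e$, so all discarded increments remain independent of the simulated history.

When $\pi$ returns to that midpoint, select the best known job in the real gap, endpoints included. It pays $e^++\mathbf 1\{\text{success}\}$. Its conditional mean is $7/6$ after the report $+1$, and $1/2$ after the report $-1$. The new policy therefore earns at least as much as $\pi$, in expectation, in every period.

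*Step 2: moves within gaps.* A gap of length two offers no choice, and a monotone gap is dominated by its higher endpoint. Up to translation, the remaining case is $(0,1,3)$. The job next to the lower end has mean $1/3$ and never pays more than $1$. The job next to the higher end has mean $2/3$.

Replace the first trial in such a gap by a trial of the latter job. The best job in the gap is then known. Select it at every later visit, and simulate any observation that the original policy requires from its conditional law. The expected payoff does not fall.

The worker therefore loses nothing by following the stated protocol. Gori and Khounsari [2026, Theorem 1 and Lemma 5] prove that a maximal Gittins index policy is optimal under fixed local protocols, provided that increments are stationary and independent, expected discounted absolute payoffs are uniformly finite, and their tails vanish uniformly. Payoffs here grow at most linearly, so these conditions hold. The outside option is one more safe arm. □
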